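# Separable Supervised Matrix Factorization under Gaussian Noise: Likelihood Bias and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) with nonnegativity constraints is used because its factors can be interpreted, so it matters how accurately they can be estimated. We study $n$ samples in dimension $p$, with fixed rank, well-conditioned factors, and Gaussian noise of known level comparable to the signal entries. The codes are i.i.d. and subexponential. Their law is unknown, but gives positive probability to pure samples of each factor. We prove that the minimax error for the factor matrix is of order

$$n^{-1/2}+(p\log^3 n)^{-(1+\alpha)/2},$$

uniformly in $p$. Here $\alpha\ge0$ measures how rare small nonzero codes are, and $\alpha=0$ is no restriction. Likelihood training does not attain this rate. If the factors overlap, $n\gg p$, and the classifier coefficients are not too large, then every stationary point of the unregularized nonnegative likelihood has error at least of order $p^{-1/2}$. This includes ordinary nonnegative matrix factorization. Our optimal estimator deconvolves the facets of the data cone with a one-sided kernel.

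## 1. Introduction

Nonnegative matrix factorization (NMF) writes each observation as a nonnegative combination of a few nonnegative factors, which are then read as topics, gene groups or spectra. SMF fits such a factorization together with a classifier. In both cases, conclusions are drawn from the individual factors, and a good reconstruction does not show that these are right.

Lee, Lyu and Yao (2024) asked how close the constrained maximum likelihood estimator (MLE) of SMF is to the truth. They proposed that with many samples the factor matrix can be recovered at rate $n^{-1/2}$, even though the codes cannot be. Their Theorem 4.5 is a local statement of this kind. It assumes that all true codes lie within $O(n^{-1/2})$ of one vector, so the signal is asymptotically of rank one. This leaves open the case in which the codes vary between samples.

We determine the optimal rate in that case under separability, the classical identifiability condition for NMF. The span of the factors can be estimated at rate $n^{-1/2}$. The difficulty is to locate the factors inside it. They are the edges of a cone whose boundary is blurred by noise, and more samples do not reduce the blur.

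### 1.1. Contributions

All results concern the model of Section 2.2, under the assumptions of Section 4.1.

- **Minimax rate.** We prove matching upper and lower bounds of order $n^{-1/2}+(p\log^3n)^{-(1+\alpha)/2}$. Thus the rate $n^{-1/2}$ is attainable exactly when $n=O((p\log^3n)^{1+\alpha})$ (Theorem 4.6).
- **An optimal estimator.** Algorithm 1 attains this rate and needs only an upper bound on $\alpha$.
- **Bias of the likelihood.** For overlapping factors, moderate classifier coefficients and $n\gg p$, the unregularized likelihood has no stationary point within $cp^{-1/2}$ of the truth. This order is exact for near-optimal stationary points when anchor features are also present (Theorem 4.5).
- **The source of identifiability matters.** If anchor features are known to exist, the minimax rate becomes $n^{-1/2}$ (Proposition 4.7).

### 1.2. Related works

Separability was introduced by Donoho and Stodden (2003). The guarantees of Arora et al. (2012) and Gillis and Vavasis (2014) depend on the largest noise in a column. Bhattacharyya and Kannan (2020) average over many nearly pure samples. For $n\ge p$ their bound is of order $p^{-1/2}$ in our normalization. We know of no matching upper and lower bounds for an unknown code law. Polynomial rates are available when that law is specified, for example uniform on a simplex (Saberi et al., 2023). They are also available with anchor features (Bing et al., 2020; Ke & Wang, 2024), and Proposition 4.7 is a simple counterpart of those results. Hayashi et al. (2026) study Bayesian asymptotics of NMF at strictly positive factorizations.

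The bias in Theorem 4.5 is an instance of the incidental parameter problem of Neyman and Scott (1948).

Logarithmic rates are typical of Gaussian deconvolution (Carroll & Hall, 1988; Fan, 1991), including endpoint estimation (Goldenshluger & Tsybakov, 2004). The closest work is Brunel et al. (2021), who estimate a convex support in fixed dimension. They obtain the upper bound $\log\log n/\sqrt{\log n}$ and a lower bound of roughly $\log^{-2}n$. Their class differs from ours. For fixed $p$ and $\alpha=0$, our rate is exactly $\log^{-3/2}n$.

We borrow two ideas. Cancelling Gaussian noise with imaginary Gaussian noise comes from the corrected-score method (Stefanski, 1989; Novick & Stefanski, 2002). The gain in resolution at an endpoint is familiar from Chebyshev approximation, as used by Wu and Yang (2019).

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$. Matrix inequalities written with $\ge$ are entrywise. The vectors $e_k$ form the standard basis, and $\mathbb S$ is the unit sphere of $\mathbb R^r$.

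Let $W^\circ$ be $W$ with its nonzero columns scaled to unit length. Factors are defined only up to scale and order, so we use the loss

$$d(W,W')=\min_{\Pi\text{ permutation}}\|W^\circ\Pi-W'^\circ\|_F\le2\sqrt r .$$

### 2.2. Model formulation

Fix $r\ge2$ and $\sigma>0$, and let $p\ge r$. We observe i.i.d. triples $(x_i,x_i',y_i)$, $1\le i\le n$, with

$$x_i=W_\star h_i+\tau\varepsilon_i,\qquad h_i\sim P,\qquad \varepsilon_i\sim N(0,I_p),\qquad \tau=\sigma/\sqrt p. \tag{1}$$

Here $W_\star=[w_1,\dots,w_r]$ has unit columns, and $P$ is an unknown law on $\mathbb R^r_{\ge0}$. After multiplying by $\sqrt p$, the factors have entries of mean square one and the noise has variance $\sigma^2$. As in Lee et al. (2024), $\sigma$ is known.

The auxiliary covariate $x_i'$ has a fixed law, and $h_i,\varepsilon_i,x_i'$ are independent. The label $y_i\in\{0,1\}$ follows a logistic model with activation

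$$a_i=\beta^TW^Tx_i+\Gamma^Tx_i'\quad(\text{SMF-}W),\qquad a_i=\beta^Th_i+\Gamma^Tx_i'\quad(\text{SMF-}H),$$

evaluated at the true parameters.

Write $X=[x_1,\dots,x_n]$ and $H_\star=[h_1,\dots,h_n]$. Nonnegative SMF minimizes

$$f(Z)=\xi\|X-WH\|_F^2+\sum_{i=1}^n\big(\log(1+e^{a_i})-y_ia_i\big) \tag{2}$$

over $Z=(W,H,\beta,\Gamma)$ with $W,H\ge0$. The likelihood corresponds to $\xi=1/(2\tau^2)$.

Call $Z$ *factor-stationary* if it satisfies the first-order conditions in $W\ge0$ and $H\ge0$. Every local minimizer is factor-stationary, whatever separate constraints are placed on $(\beta,\Gamma)$. Taking $\beta=0$ gives the stationary points of NMF. Rescaling the columns of $W$, and compensating in $H$ and $\beta$, preserves this property.

## 3. Methods

### 3.1. Sketch of idea in one dimension

Suppose we want to locate the left endpoint of a law observed with $N(0,\tau^2)$ noise. A sample of size $n$ reveals frequencies up to about $\sqrt{\log n}/\tau$. This suggests a resolution of $\tau/\sqrt{\log n}$.

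Nonnegativity allows more, because a test function may be very large on the side where there is no mass. For an even integer $m\ge4$, consider the entire function

$$\Xi(v)=\left(\frac{\sin\sqrt v}{\sqrt v}\right)^m.$$

The function $\Xi(t/b)$ decays on the scale $b$ for $t>0$. In the complex plane it grows at most like $\exp(m\sqrt{|t|/b})$. Removing Gaussian noise from it inflates its size by about

$$\sup_{v>0}\exp\big(m\sqrt{\tau v/b}-cv^2\big)=\exp\big(C(\tau/b)^{2/3}\big).$$

We can afford a small power of $n$, which gives $b\asymp\tau\log^{-3/2}n$.

If the endpoint carries an atom, an estimating equation locates it more precisely. The bias then comes from the remaining mass within distance about $b$. That mass is $O(b^\alpha)$, so the bias is $O(b^{1+\alpha})$.

### 3.2. Facet deconvolution algorithm

Put $\bar\tau=\max(\tau,n^{-1/2})$. For $b>0$ define

$$K_b(t)=\Xi(t/b)\,e^{-t^2/(4\bar\tau^2)},\qquad \Theta_b(t)=\frac1b\int_t^\infty K_b,\qquad \Psi_b(t)=tK_b(t).$$

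With $\zeta\sim N(0,1)$, their deconvolved versions are the real functions

$$\theta_b(x)=\frac1b\int_x^\infty\mathbb E K_b(v+\mathrm i\bar\tau\zeta)\,dv,\qquad \psi_b(x)=\mathbb E\Psi_b(x+\mathrm i\bar\tau\zeta).$$

Below, $M$ is the constant of Section 4.1. The constants $C_1,C_2\ge1$ depend only on $r,M,m$ and are chosen in Appendix C.

**Algorithm 1** (Facet deconvolution)

1. *Project.* Let $\hat U\in\mathbb R^{p\times r}$ contain the top left singular vectors of the first $\lfloor n/2\rfloor$ columns of $X$. For the remaining $N$ samples set $z_i=\hat U^Tx_i$. If $\tau<\bar\tau$, add independent $N(0,(\bar\tau^2-\tau^2)I_r)$ noise to each $z_i$.

2. *Find the cone.* Set $b_1=C_1\bar\tau\log^{-3/2}n$ and
$$\hat T(u)=\frac1N\sum_i\theta_{b_1}(u^Tz_i),\qquad \mathcal D=\{u\in\mathbb S:\hat T(u)\le3\}.$$
Choose $\tilde A\in\mathbb R^{r\times r}$ with unit columns and $\sigma_{\min}(\tilde A)\ge1/(2M)$ such that
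$$\{u\in\mathbb S:\tilde A^Tu\ge0\}\subseteq\mathcal D\subseteq\{u\in\mathbb S:\tilde A^Tu\ge-20Mb_1\}. \tag{3}$$
Let $\tilde u_1,\dots,\tilde u_r$ be the normalized rows of $\tilde A^{-1}$.

3. *Refine each facet.* Set $b_2=4\sqrt r\,C_2b_1$ and
$$\hat S(u)=\frac1N\sum_i\psi_{b_2}(u^Tz_i)(I-uu^T)z_i.$$
Let $\hat u_k$ minimize $\|\hat S(u)\|$ over $u\in\mathbb S$ with $\|u-\tilde u_k\|\le C_2b_1$.

4. *Output* the positive part of $\hat U[\hat u_1,\dots,\hat u_r]^{-T}$, with columns normalized. If a step is undefined, output any fixed matrix.

## 4. Statement of results

### 4.1. Assumptions

Fix $M\ge1$ and $\alpha\ge0$.

**Assumption 4.1** (Factors). $W_\star\ge0$ has unit columns and $\sigma_{\min}(W_\star)\ge1/M$.

**Assumption 4.2** (Codes). For $h\sim P$, with coordinates $h(k)$, and every $k$:

(a) $\mathbb E\,e^{\|h\|}\le M$;

(b) $\mathbb P(h=te_k\text{ for some }t\in[1,2])\ge1/M$;

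(c) $\mathbb E\big[e^{\|h\|}\mathbf 1\{0<h(k)\le t\}\big]\le Mt^\alpha$ for all $t>0$.

Part (b) is separability: each factor has *pure samples*. For $\alpha=0$, part (c) follows from (a). Spike-and-slab codes with independent coordinates and a bounded, light-tailed slab density satisfy (c) with $\alpha=1$. We do not assume independent coordinates.

The next two assumptions are used only where stated.

**Assumption 4.3** (Overlap). For some $l$, the set $J=\{j:W_\star[j,l]\ge\|W_\star[j,:]\|/M\}$ satisfies $\sigma_{\min}(W_\star[J,:])\ge1/M$.

**Assumption 4.4** (Anchor features). There is $V\in\mathbb R^{p\times r}_{\ge0}$ with $V^TW_\star=I_r$ and $\|V\|_2\le M$.

Overlap says that the rows in which one factor has a substantial share span $\mathbb R^r$. It excludes factors with disjoint supports. Assumption 4.4 says that each factor has enough features of its own. Both hold, for suitable $M$, when the rows are proportional to $e_k$ and $e_k+e_l$ with comparable total weights.

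### 4.2. How far is the MLE from the true factors?

**Theorem 4.5** (Bias of the likelihood). *Suppose $\tau\le1$ and Assumptions 4.1 and 4.2(a,b) hold. There are $c,C>0$, depending only on $r,M$, such that the following hold with probability at least $1-Cp/n$. They hold for both SMF models and all values of the labels and auxiliary covariates.*

**(i)** *Under Assumption 4.3, for every $\xi>0$, every factor-stationary $Z$ whose $W$ has unit columns satisfies*
$$d(W,W_\star)+\|\beta\|/\xi\ \ge\ c\tau .$$

**(ii)** *Under Assumption 4.4, with $\xi=1/(2\tau^2)$, every feasible $Z$ with $f(Z)\le f(W_\star,H_\star,0,0)$ satisfies $d(W,W_\star)\le C\tau$.*

For the likelihood, (i) gives $d(W,W_\star)\ge c\tau/2$ whenever $\|\beta\|\le c/(4\tau)$. Under these conditions, NMF and nonnegative SMF are inconsistent for fixed $p$, and no choice of local minimizer repairs this. The reason is that noise pushes pure samples out of the true cone. Their residuals pull the cone outward, while samples inside it exert no opposing force.

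### 4.3. How close can any estimator get?

For either SMF model, let

$$\mathcal R_\alpha(n,p)=\inf_{\hat W}\ \sup\ \mathbb E\,d(\hat W,W_\star).$$

The infimum is over all possibly randomized estimators, which may use the labels. The supremum is over all $(W_\star,P)$ satisfying Assumptions 4.1 and 4.2, and all $(\beta_\star,\Gamma_\star)$. In the rest of this section $M\ge M_0(r)$, a constant depending only on $r$.

**Theorem 4.6** (Minimax rate). *There are $c,C,n_0>0$, depending only on $r,M,\sigma,\alpha$, such that for all $n\ge n_0$ and $p\ge r$,*

$$c\left(\frac1{\sqrt n}+\frac1{(p\log^3n)^{(1+\alpha)/2}}\right)\le\mathcal R_\alpha(n,p)\le C\left(\frac1{\sqrt n}+\frac1{(p\log^3n)^{(1+\alpha)/2}}\right).$$

*Algorithm 1 attains the upper bound for every even $m\ge2\alpha+4$, with constants depending also on $m$.*

Whenever $n/p\to\infty$, this rate is $o(p^{-1/2})$, so it is smaller than the error in Theorem 4.5(i).

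The second term does not arise from uninformative labels or a special factor matrix. Our two hard instances can be placed at any admissible $W_\star$ with $\sigma_{\min}(W_\star)\ge2/M$. They allow any $\beta_\star$ in SMF-$W$, and any $\beta_\star$ with a zero coordinate in SMF-$H$.

Two complements describe what happens when the identifiability condition is strengthened or weakened.

**Proposition 4.7** (Anchor features). *If the supremum is restricted by Assumption 4.4, the minimax risk is of order $n^{-1/2}$ for $n\ge n_0$ and $p\ge p_0(r)$. The upper bound holds for all $p\ge r$.*

**Proposition 4.8** (No exactly pure samples). *Fix $p$ and $\kappa\ge0$. Take $\alpha=0$ and weaken Assumption 4.2(b) to*

$$\mathbb P\big(1\le h(k)\le2,\ \|h-h(k)e_k\|\le t\big)\ge t^\kappa/M\qquad(0<t\le1). \tag{4}$$

*For large $n$, the minimax risk lies between $c\log^{-3/2}n$ and $C(\log\log n)^2\log^{-3/2}n$. The constants may also depend on $p$ and $\kappa$.*

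Condition (4) covers codes whose density is bounded below near the segments $[1,2]e_k$.

Theorem 4.5 is proved in Appendix B. The remaining upper bounds are proved in Appendix C, and the lower bounds in Appendix D.

## 5. Conclusion and Limitations

When pure samples identify the factors and the code law is unknown, estimating the factors is a one-sided deconvolution problem. Its resolution is $\sigma/\sqrt{p\log^3n}$. For overlapping factors and moderate classifier coefficients, likelihood training stops at $\sigma/\sqrt p$.

We treat the rank and conditioning as constants. The upper bounds use exactly Gaussian noise of known level. Algorithm 1 searches over spheres and matrices of dimension $r$, and we make no claim about its running time or practical performance. The lower bound uses codes with unbounded support, so a smaller class of codes may have a different logarithmic factor. Proposition 4.8 leaves a gap of $(\log\log n)^2$.

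# Supplementary Material

## A. Preliminaries

Constants $c,C$ may change from line to line. They have the dependence stated in the result being proved.

**Lemma A.1** (Nearly equal cones have nearly equal edges). *Let $A,A'$ have the same size and $r$ unit columns. Suppose $\|Q\|_2,\|Q^{-1}\|_2\le B$, $\|A-A'Q\|_F\le\epsilon$, and $Q,Q^{-1}\ge-\epsilon$. Then $d(A',A)\le C(r,B)\epsilon$.*

*Proof.* Since $d$ is bounded, we may assume that $\epsilon$ is small. Put $R=Q^{-1}$. For $k\ne l$, the terms of $\sum_jR_{kj}Q_{jl}=0$ are all at least $-B\epsilon$. Hence each is at most $rB\epsilon$.

Since $\sum_jR_{kj}Q_{jk}=1$, some $j=j(k)$ has $R_{kj}Q_{jk}\ge1/r$. Both factors are then positive and at least $1/(rB)$. It follows that $|Q_{j(k),l}|\le C\epsilon$ for $l\ne k$. In particular, $k\mapsto j(k)$ is a permutation.

Thus $Ae_k=Q_{j(k),k}A'e_{j(k)}+O(\epsilon)$. Both columns have unit length, so $Q_{j(k),k}=1+O(\epsilon)$. □

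**Lemma A.2** (Estimating the span). *Suppose Assumptions 4.1 and 4.2(a) hold, together with 4.2(b) or (4). Then $\Delta_0=\|(I-\hat U\hat U^T)W_\star\|_F$ satisfies $\mathbb E\Delta_0^2\le C/n$.*

*Proof.* We have $\mathbb Ehh^T\succeq cI$. Indeed, for a unit vector $v$, choose $k$ with $|v_k|\ge r^{-1/2}$ and apply (4) with $t=1/(2\sqrt r)$. Note that 4.2(b) implies (4).

Therefore $\Sigma=\mathbb Exx^T=W_\star\mathbb E[hh^T]W_\star^T+\tau^2I$ has the span of $W_\star$ as its top eigenspace, with eigengap at least $c$. Since $\tau^2p=\sigma^2$, we have $\mathbb E\|x\|^4\le C$. So the sample version $\hat\Sigma$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C/n$.

The Davis–Kahan theorem bounds the Frobenius sine distance between the top eigenspaces by $2\|\hat\Sigma-\Sigma\|_F$ divided by the eigengap (Yu et al., 2015). This gives the claim. □

## B. Proof of Theorem 4.5

We may assume $n\ge p$. Let $E=[\varepsilon_1,\dots,\varepsilon_n]$. By the standard Gaussian norm bound and Chebyshev's inequality, with probability at least $1-C/n$,

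$$\|E\|_2\le3\sqrt n,\qquad\|X\|_2\le C\sqrt n,$$

and each factor has at least $n/(2M)$ pure samples as in Assumption 4.2(b). We work on this event.

### B.1. Proof of (i)

*The gradient at the truth.* Let $\bar h_i=\arg\min_{h\ge0}\|x_i-W_\star h\|$, and put

$$\bar H=[\bar h_1,\dots,\bar h_n],\qquad\bar G=n^{-1}(W_\star\bar H-X)\bar H^T.$$

Let $P_\star$ be the projection onto the span of $W_\star$, and drop the index $i$. The code $\bar h$ is a function of $P_\star x$, so it is independent of the centered vector $(I-P_\star)x$. Hence, for $l$ as in Assumption 4.3,

$$\mathbb E\bar Ge_l=W_\star v,\qquad\text{where}\quad W_\star^TW_\star v=\mathbb E[\mu\,\bar h(l)],\quad\mu=W_\star^T(W_\star\bar h-x)\ge0.$$

We claim that $\|v\|\ge c\tau$. Let $w_1^*,\dots,w_r^*$ be the basis of the span dual to $w_1,\dots,w_r$. The vectors $w_l$ and $w_k^*$, $k\ne l$, form a basis with singular values between $c$ and $C$. Write

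$$P_\star\varepsilon=\zeta_lw_l-\sum_{k\ne l}\zeta_kw_k^*.$$

With probability at least $c$, all $\zeta_k$ lie in $[1,2]$ and $h=te_l$ with $t\in[1,2]$. On this event, the optimality conditions for $\bar h$ are satisfied by

$$\bar h=(t+\tau\zeta_l)e_l,\qquad\mu_l=0,\qquad\mu_k=\tau\zeta_k\quad(k\ne l).$$

Since $\mu\,\bar h(l)\ge0$ always, we get $\mathbb E[\mu_k\bar h(l)]\ge c\tau$ for $k\ne l$. This proves the claim.

Next, $\|W_\star\bar h-x\|\le\tau\|\varepsilon\|$ and $\|\bar h\|\le M\|P_\star x\|$. Therefore

$$\mathbb E\|\bar G-\mathbb E\bar G\|_F^2\le C\tau^2p/n. \tag{5}$$

*Comparison with a stationary point.* Let $Z$ be as in (i). Order the columns so that $\delta=d(W,W_\star)=\|W-W_\star\|_F$, and put $\lambda=\|\beta\|/\xi$. Since $\tau\le1$, we may assume $\delta\le1/(2M^2)$ and $\lambda\le1$.

The gradients of $f/(2\xi)$ in $W$ and $H$ are

$$(WH-X)H^T+D_1,\qquad W^T(WH-X)+D_2.$$

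Let $R\in[-1,1]^{1\times n}$ be the row of logistic residuals. In SMF-$W$, $D_1=XR^T\beta^T/(2\xi)$ and $D_2=0$. In SMF-$H$, $D_1=0$ and $D_2=\beta R/(2\xi)$. In both cases $\|D_1\|_F\le Cn\lambda$ and $\|D_2\|_F\le\sqrt n\lambda$.

Adding the variational inequalities for $H$ and $\bar H$ gives

$$\|W(H-\bar H)\|_F^2\le\big\langle(W^TW-W_\star^TW_\star)\bar H-(W-W_\star)^TX+D_2,\ \bar H-H\big\rangle.$$

We have $\|\bar H\|_F\le C\sqrt n$ and $\sigma_{\min}(W)\ge1/(2M)$. Hence $\|H-\bar H\|_F\le C\sqrt n(\delta+\lambda)$. Consequently $G=n^{-1}((WH-X)H^T+D_1)$ satisfies

$$\|G-\bar G\|_F\le C(\delta+\lambda).$$

Let $J_1=\{j\in J:W[j,l]>0\}$. Stationarity gives $G[J_1,l]=0$. By the definition of $J$,

$$\|W_\star[J\setminus J_1,:]\|_F\le M\|W_\star[J\setminus J_1,l]\|\le M\delta,$$

so $\sigma_{\min}(W_\star[J_1,:])\ge1/(2M)$. Combining these facts,

$$c\tau\le\|W_\star[J_1,:]v\|\le\|\bar G-\mathbb E\bar G\|_F+C(\delta+\lambda).$$

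By (5), the first term on the right is at most $c\tau/2$ outside an event of probability $Cp/n$. That event does not depend on $Z$ or $\xi$. □

### B.2. Proof of (ii)

We may assume that $\tau$ is below a small constant. The matrix $D=WH-W_\star H_\star$ has rank at most $2r$. The logistic loss is nonnegative and equals $\log2$ at zero activation. So the hypothesis on $f(Z)$ gives

$$\|D\|_F^2\le2\tau\sqrt{2r}\,\|E\|_2\|D\|_F+2\tau^2n\log2,$$

and hence $\|D\|_F\le C\tau\sqrt n$.

Each factor therefore has a pure sample whose column in $D$ has norm at most $C\tau$. These samples yield $Q\ge0$ with $\|W_\star-W^\circ Q\|_F\le C\tau$. We set to zero any row of $Q$ that multiplies a zero column.

Nonnegativity gives $\|Q\|_F\le\|W^\circ Q\|_F\le C$. Also $\sigma_{\min}(W^\circ Q)\ge1/(2M)$, so $W$ has no zero column and $\|Q^{-1}\|_2\le C$. Finally, $0\le V^TW^\circ=Q^{-1}+O(\tau)$. Apply Lemma A.1. □

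## C. Proofs of the upper bounds

Throughout, $m\ge2\alpha+4$ is even and $n$ is large. On the real line $\Xi\ge0$, and

$$\Xi\ge1\ \text{ on }(-\infty,0],\qquad\Xi\ge(\sin1)^m\ \text{ on }[0,1],\qquad\Xi(v)\le\min(1,v^{-m/2})\ \text{ for }v>0.$$

On the complex plane, $|\Xi(v)|\le e^{m\sqrt{|v|}}$.

### C.1. Deconvolution

**Lemma C.1.** *Let $0<b\le\bar\tau$ and $\Lambda=\bar\tau/b$. For real $t$,*

$$\mathbb E\theta_b(t+\bar\tau\zeta)=\Theta_b(t),\qquad\mathbb E\psi_b(t+\bar\tau\zeta)=\Psi_b(t).$$

*Moreover, with $B=C\exp(C\Lambda^{2/3})$ and $C=C(m)$,*

$$|\theta_b|\le B,\qquad|\theta_b'|\le B/\bar\tau,\qquad|\psi_b|\le B\bar\tau,\qquad|\psi_b'|\le B.$$

*Proof.* Young's inequality gives $m\sqrt{\Lambda v}\le v^2/16+C\Lambda^{2/3}$ for $v\ge0$. Hence

$$|K_b(x+\mathrm iy)|\le\exp\Big(C\Lambda^{2/3}+\frac{5y^2-3x^2}{16\bar\tau^2}\Big).$$

Since $5/16<1/2$, integration gives the bounds on $\theta_b$ and $\theta_b'$. The same estimate gives

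$$|\Psi_b(x+\mathrm iy)|\le C\bar\tau\exp\big(C\Lambda^{2/3}+y^2/(3\bar\tau^2)\big).$$

This bounds $\psi_b$. Cauchy's estimate on discs of radius $\bar\tau$ then bounds $\psi_b'$.

For independent standard normals $\zeta,\zeta'$, the law of $\zeta+\mathrm i\zeta'$ is rotation invariant. The mean value property gives $\mathbb EF(t+\bar\tau(\zeta+\mathrm i\zeta'))=F(t)$ for $F=K_b$ and $F=\Psi_b$. The two identities follow by Fubini's theorem. □

Choose $C_1=C_1(m)$ so that $B\le n^{1/(4m)}$ for $b\in[b_1,\bar\tau]$ and large $n$. Note that $b_1/\bar\tau\to0$ uniformly in $p$.

By Lemma A.2, $\Delta_0\le1/(2M)$ with probability at least $1-C/n$. Condition on a first half of the sample for which this holds, and put $A=\hat U^TW_\star$. Then $\sigma_{\min}(A)\ge1/(2M)$, and the columns of $A$ have norms in $[1/2,1]$. The $z_i$ are i.i.d. copies of $Ah+N(0,\bar\tau^2I_r)$.

For $u\in\mathbb S$, the noise components along and orthogonal to $u$ are independent. So Lemma C.1 gives

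$$T(u):=\mathbb E\hat T(u)=\mathbb E\,\Theta_{b_1}(u^TAh),\qquad S(u):=\mathbb E\hat S(u)=\mathbb E\big[\Psi_{b_2}(u^TAh)(I-uu^T)Ah\big].$$

**Lemma C.2.** *Let $\epsilon_n=n^{1/(2m)-1/2}$. With probability at least $1-C/n$,*

$$\sup_{\mathbb S}|\hat T-T|\le\epsilon_n,\qquad\sup_{\mathbb S}\|\hat S-S\|\le\bar\tau\epsilon_n.$$

*Proof.* Divide the summands of $\hat T$ by $n^{1/(4m)}$ and those of $\hat S$ by $\bar\tau n^{1/(4m)}$. They are then bounded by $1+\|z_i\|$, which is subexponential with bounded norm. Since $\bar\tau\ge n^{-1/2}$, they are $C\sqrt n(1+\|z_i\|^2)$-Lipschitz in $u$.

Apply Bernstein's inequality and a union bound on a $1/n$-net of $\mathbb S$, of size at most $(3n)^r$. This bounds the deviations on the net by $C\sqrt{\log n/n}$. With probability at least $1-C/n$ we also have $N^{-1}\sum_i\|z_i\|^2\le C$, so leaving the net costs $O(n^{-1/2})$. □

We work on this event from now on.

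### C.2. Finding the cone

Let $u_1,\dots,u_r$ be the normalized rows of $A^{-1}$. These are the true facet normals.

**Lemma C.3.** *The matrix $\tilde A$ exists and $d(\tilde A,A)\le Cb_1$. After relabeling, $\|\tilde u_k-u_k\|\le C_2b_1$ for some $C_2=C_2(r,M)\ge1$.*

*Proof.* The function $\Theta_{b_1}$ is nonnegative and nonincreasing, and $\Theta_{b_1}(0)\le\int_0^\infty\Xi\le2$. Thus $A^Tu\ge0$ implies $T(u)\le2$.

For $0\le t\le\bar\tau$ we have $\Theta_{b_1}(-t)\ge t/(2b_1)$. If $u^TAe_k\le-10Mb_1$, the pure samples of factor $k$ therefore give

$$T(u)\ge M^{-1}\Theta_{b_1}(-10Mb_1)\ge5.$$

Since $\epsilon_n\le1$, the matrix $A^\circ$ satisfies (3). So a valid $\tilde A$ exists.

The rows of $\tilde A^{-1}$ have norm at most $2M$. By the first inclusion in (3), their directions lie in $\mathcal D$. The second inclusion, applied to $A^\circ$, gives $\tilde A^{-1}A^\circ\ge-40M^2b_1$. By symmetry the same holds for its inverse. Lemma A.1 gives $d(\tilde A,A)\le Cb_1$. Inversion and normalization are Lipschitz on these well-conditioned matrices, which proves the last claim. □

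### C.3. Refining the facets

**Lemma C.4.** *If $u\in\mathbb S$ and $\|u-u_k\|\le2C_2b_1$, then*

$$\|S(u)\|\ge c\|u-u_k\|-Cb_1^{1+\alpha}.$$

*Moreover, $\|S(u_k)\|\le Cb_1^{1+\alpha}$.*

*Proof.* Write $b=b_2$ and $c_k=u_k^TAe_k\in[1/(2M),1]$. Then $u^TAh=b(v+w)$, where

$$v=c_kh(k)/b\ge0,\qquad w=(u-u_k)^TAh/b,\qquad|w|\le\|h\|/2.$$

Split $S=S_0+S_+$ according to whether $h(k)=0$ or $h(k)>0$.

*Off the facet.* We claim that

$$|v+w|\,\Xi(v+w)\le C(1+v)^{1-m/2}e^{\|h\|/2}.$$

If $v>1+\|h\|$, then $v+w\ge v/2$, and the claim follows from the decay of $\Xi$. Otherwise $\Xi(v+w)\le e^{m\sqrt{\|h\|}}$, while $|v+w|(1+v)^{m/2-1}$ is bounded by a polynomial in $\|h\|$. This proves the claim.

Split the range of $h(k)$ dyadically and apply Assumption 4.2(c). We obtain

$$\|S_+(u)\|\le Cb\sum_{j\ge0}2^{j(1-m/2)}(2^jb)^\alpha\le Cb^{1+\alpha}.$$

*On the facet.* Here $u_k^TAh=0$. Hence $S_0(u_k)=0$ and

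$$-u_k^TS_0(u)=(u_k^Tu)\,\mathbb E\big[(u^TAh)^2K_b(u^TAh)\mathbf 1\{h(k)=0\}\big].$$

The integrand is nonnegative. On pure samples of a factor $l\ne k$ we have $|u^TAh|\le b$, so $K_b(u^TAh)\ge c$.

Let $\varphi$ be the small angle between $u$ and $u_k$. The vectors $Ae_l$, $l\ne k$, form a well-conditioned basis of $u_k^\perp$. Therefore

$$-u_k^TS_0(u)\ge c\sum_{l\ne k}(u^TAe_l)^2\ge c\sin^2\varphi.$$

Since $S_0(u)\perp u$, the left side is at most $\|S_0(u)\|\sin\varphi$. Thus $\|S_0(u)\|\ge c\|u-u_k\|$. □

***Proof of Theorem 4.6, upper bound.*** By Lemma C.3, $u_k$ is feasible in Step 3. So $\|\hat S(\hat u_k)\|\le\|\hat S(u_k)\|$ and $\|\hat u_k-u_k\|\le2C_2b_1$. Lemmas C.2 and C.4 give

$$\|\hat u_k-u_k\|\le C(b_1^{1+\alpha}+\bar\tau\epsilon_n).$$

If $\bar\tau\le n^{-1/(2m)}$, then $\bar\tau\epsilon_n\le n^{-1/2}$. Otherwise, since $(1+\alpha)/(2m)\le1/4$,

$$b_1^{1+\alpha}\ge\bar\tau\,n^{-\alpha/(2m)}(\log n)^{-3(1+\alpha)/2}\ge\bar\tau\epsilon_n.$$

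Now $[u_1,\dots,u_r]^{-T}\operatorname{diag}(c_k)=A$ and $\|\hat UA-W_\star\|_F=\Delta_0$. Hence

$$\big\|\hat U[\hat u_1,\dots,\hat u_r]^{-T}\operatorname{diag}(c_k)-W_\star\big\|_F\le\Delta_0+C(b_1^{1+\alpha}+n^{-1/2}).$$

Taking positive parts and normalizing the columns at most doubles this error. Also

$$b_1^{1+\alpha}\le C\big((p\log^3n)^{-(1+\alpha)/2}+n^{-1/2}\big).$$

Take expectations and use Lemma A.2. The excluded events contribute $O(1/n)$, because $d$ is bounded. □

### C.4. The two complements

***Proof of Proposition 4.7, upper bound.*** Let $\hat W$ minimize $\|(I-\hat U\hat U^T)W\|_F$ over the compact set of matrices satisfying Assumptions 4.1 and 4.4. The minimum is at most $\Delta_0$.

Suppose $\Delta_0\le1/(2M)$. Then $Q=(\hat U^T\hat W)^{-1}\hat U^TW_\star$ and its inverse are bounded, and $\|W_\star-\hat WQ\|_F\le C\Delta_0$. Multiplying by the nonnegative left inverse of $\hat W$ gives $Q\ge-C\Delta_0$. Using that of $W_\star$ gives $Q^{-1}\ge-C\Delta_0$. Apply Lemmas A.1 and A.2. □

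***Proof of Proposition 4.8, upper bound.*** Put $t=C_3b_1\log^2(1/b_1)$. For fixed $p$ and large $n$, we have $2b_1\le t\le\bar\tau$. Run Steps 1 and 2 with the tolerance $20Mb_1$ in (3) replaced by $4t$, and output $\hat U\tilde A$.

Since $\Xi(-v)\ge ce^{\sqrt v}$ for $v\ge0$, we have $\Theta_{b_1}(-t)\ge c\exp\sqrt{t/(2b_1)}$. If $u^TAe_k\le-2t$, then (4), used at radius $t/\sqrt r$, gives $\mathbb P(u^TAh\le-t)\ge ct^\kappa$. For $C_3$ large enough, it follows that

$$T(u)\ge ct^\kappa\exp\sqrt{t/(2b_1)}\ge5.$$

The rest of the proof of Lemma C.3 gives $d(\tilde A,A)\le Ct$. Together with Lemma A.2, this is the claimed bound. □

## D. Proofs of the lower bounds

### D.1. Hiding the displacement of an atom

Write $\delta_t$ for the point mass at $t$ and $\phi_\tau$ for the $N(0,\tau^2)$ density. We identify an integrable function with the signed measure having that density.

**Lemma D.1.** *Let $n$ be large and $\sigma/\sqrt n\le\tau\le\sigma$. There are $\eta\asymp(\tau\log^{-3/2}n)^{1+\alpha}$ and an integrable function $\gamma$ on $(0,\infty)$ such that*

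$$\int\gamma=0,\qquad\int_0^t|\gamma(u)|e^u\,du\le\tfrac12\min(1,t^\alpha)\quad\text{for all }t>0, \tag{6}$$

*and $\nu=\delta_\eta*(\delta_0+\gamma)-\delta_0$ satisfies $\|\nu*\phi_\tau\|_{L^1}\le1/n$.*

*Proof.* We write $\hat F(z)=\int e^{-zu}F(du)$ for the Laplace transform.

*A Bessel kernel.* For $v\ge0$ let

$$g(v)=\sum_{j\ge1}\frac{(-v)^{j-1}}{j!\,(j-1)!}=\frac{J_1(2\sqrt v)}{\sqrt v},$$

where $J_k$ is the Bessel function of the first kind. Termwise integration gives $\hat g(z)=1-e^{-1/z}$ for $\operatorname{Re}z>0$. We have $g'(v)=-J_2(2\sqrt v)/v$ and $J_k(x)=O(x^{-1/2})$. So $g$ is bounded and $g'$ is integrable.

Fix an integer $m\ge\alpha+2$, and let $G_0=g^{*m}$. Comparing Laplace transforms gives

$$G_0(v)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,j\,g(jv).$$

Thus $G_0$ is bounded, $G_0'$ is integrable, and $G_0$ extends to an entire function. As an $m$-fold convolution, it vanishes to order $m-1$ at zero.

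Set $L=8\log n$, $\omega_0=\sqrt L/\tau$ and $\omega_1=L^{3/2}/\tau$. For large $n$ we have $2\le\omega_0\le\omega_1$. Define

$$G(u)=\omega_1e^{-\omega_0u}G_0(\omega_1u),\qquad\text{so that}\qquad\hat G(z)=\big(1-e^{-\omega_1/(z+\omega_0)}\big)^m.$$

Its derivative is

$$G'(u)=e^{-\omega_0u}\big(\omega_1^2G_0'(\omega_1u)-\omega_0\omega_1G_0(\omega_1u)\big).$$

Hence $\int_0^\infty|G'|e^u\,du\le C\omega_1$. For $\omega_1t\le1$, the vanishing of $G_0$ at zero gives $\int_0^t|G'|e^u\,du\le C\omega_1(\omega_1t)^{m-1}$. Taking $\eta=c\,\omega_1^{-1-\alpha}$ with $c\le1$ small enough, we obtain

$$\int_0^t|\eta G'(u)|e^u\,du\le\tfrac14\min(1,t^\alpha)\qquad\text{for all }t>0. \tag{7}$$

*The perturbation.* Define

$$\gamma=\sum_{j\ge1}\frac{(\eta G')^{*j}}{j!}.$$

For functions on $(0,\infty)$,

$$\int_0^t|F_1*F_2|e^u\,du\le\int_0^t|F_1|e^u\,du\int_0^\infty|F_2|e^u\,du.$$

So (7) implies the inequality in (6). Since $G(0)=0$, the transform of $G'$ is $z\hat G(z)$. Therefore

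$$\hat\nu(z)=\exp\big(-\eta z(1-\hat G(z))\big)-1.$$

Taking $z=0$ shows that $\int\gamma=0$.

*Gaussian smoothing.* For real $\omega$ with $|\omega|\le\omega_0$,

$$\big|e^{-\omega_1/(\mathrm i\omega+\omega_0)}\big|\le e^{-\omega_1/(2\omega_0)}=e^{-L/2},\qquad\eta|\omega|\le1.$$

Hence $|\hat\nu(\mathrm i\omega)|\le Ce^{-L/2}$ in this range. For $|\omega|>\omega_0$, use $|\hat\nu(\mathrm i\omega)|\le3$ and $e^{-\tau^2\omega^2}\le e^{-L/2}e^{-\tau^2\omega^2/2}$. Plancherel's theorem then gives

$$\|\nu*\phi_\tau\|_{L^2}^2\le Ce^{-L/2}/\tau.$$

By (6), we also have $\int e^{|x|}|\nu*\phi_\tau|\,dx\le C$. Splitting the $L^1$ norm at $|x|=L$ yields

$$\|\nu*\phi_\tau\|_{L^1}\le C\sqrt{L/\tau}\,e^{-L/4}+Ce^{-L}\le C\sqrt{\log n}\;n^{-7/4}\le1/n.\qquad\square$$

### D.2. The nonparametric term

We may assume $p\le n$, since otherwise the term $n^{-1/2}$ dominates. Take $\eta$ and $\gamma$ from Lemma D.1, and define

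$$\mu=|\gamma|+(1-\|\gamma\|_{L^1})\delta_1,\qquad Q_0=\tfrac12\delta_0+\tfrac12\delta_\eta*\mu,\qquad Q_1=\tfrac12\delta_0+\tfrac12(\mu+\gamma).$$

These are probability measures on $[0,\infty)$, and $\delta_\eta*Q_1-Q_0=\nu/2$.

*The factors.* Let $W=[w_1,\dots,w_r]\ge0$ have unit columns and $\sigma_{\min}(W)\ge2/M$. Obtain $W'$ by replacing $w_2$ with $(w_2+\eta w_1)/\rho$, where $\rho=\|w_2+\eta w_1\|\in[1,1+\eta]$. For large $n$, both matrices satisfy Assumption 4.1, and $d(W,W')\ge c\eta$.

*The codes.* Let $\chi_2,\dots,\chi_r$ be independent fair bits. Given $\chi$, define the two laws as follows.

- Under $P$, the code is $(t,\chi_2,\dots,\chi_r)$ with $t\sim Q_0$.
- Under $P'$, the code is $(t,\rho\chi_2,\chi_3,\dots,\chi_r)$ with $t\sim Q_{\chi_2}$.

Both laws satisfy Assumption 4.2 if $M\ge M_0(r)$. Part (a) follows from (6). Part (b) holds because $Q_0$ and $Q_1$ have mass $1/2$ at zero, and $Q_0$ has mass at least $1/4$ at $1+\eta$. For thresholds at least one, part (c) follows from (a). For smaller thresholds only the first coordinate contributes, and (6) applies.

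*The data.* In both models, conditionally on $\chi$,

$$x=t'w_1+\sum_{k\ge2}\chi_kw_k+\tau\varepsilon.$$

The law of $t'$ is $Q_0$, except in the second model when $\chi_2=1$. In that case it is $\delta_\eta*Q_1$. Only the component along the unit vector $w_1$ is affected. So the conditional laws of $x$ are within total variation distance $\frac14\|\nu*\phi_\tau\|_{L^1}\le1/(4n)$.

*The labels.* Use the same $\Gamma$ in both models. In SMF-$W$, take any $\beta$ and choose $\beta'$ with $W'\beta'=W\beta$. This is possible because the spans agree, and the label then has the same law given $(x,x')$. In SMF-$H$, take any $\beta$ with $\beta_1=0$, and obtain $\beta'$ by replacing $\beta_2$ with $\beta_2/\rho$. The label then has the same law given $(\chi,x,x')$.

In either case, the laws of the full samples are within total variation distance $1/4$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives

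$$\mathcal R_\alpha(n,p)\ge c\eta\ge c\,(p\log^3n)^{-(1+\alpha)/2}. \tag{8}$$

The class in Proposition 4.8 contains the class with $\alpha=0$. So (8) also proves the lower bound there.

### D.3. The parametric term

Let $p\ge p_0(r)$ and $q=\lfloor(p-r+1)/2\rfloor$, so that $q\ge p/4$. Take $P$ uniform on $\{e_1,\dots,e_r\}$, and take $\beta=0$ and $\Gamma=0$.

Let columns $2,\dots,r$ of the factor matrix be the last $r-1$ standard basis vectors of $\mathbb R^p$. For $s\in\{\pm1\}^q$ and small $\epsilon>0$, let the first column be

$$w^s=\frac{(\mathbf 1+\epsilon s,\ \mathbf 1-\epsilon s,\ 0)}{\sqrt{2q(1+\epsilon^2)}}.$$

These matrices are nonnegative with orthonormal columns, so they satisfy Assumptions 4.1 and 4.4.

The Varshamov–Gilbert bound provides at least $2^{q/8}$ sign vectors at pairwise Hamming distance at least $q/8$. The corresponding matrices are $c\epsilon$-separated in $d$. Even if the codes are revealed, the Kullback–Leibler divergence between any two sample laws is at most

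$$\frac{n\cdot4\epsilon^2}{2\tau^2}=\frac{2n\epsilon^2p}{\sigma^2}.$$

With $\epsilon=c\sigma/\sqrt n$ and $c$ small, Fano's inequality (Tsybakov, 2009, Chapter 2) gives minimax risk at least $cn^{-1/2}$. This proves the lower bound in Proposition 4.7.

For $p<p_0(r)$ and large $n$, the right side of (8) already exceeds $n^{-1/2}$. Combining the two bounds completes the proof of Theorem 4.6. □
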